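\documentclass[12pt]{article}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath, amsthm, amssymb, fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\renewcommand{\vec}{\mathbf}

\title{A Short Proof of the Characterization of Equal-Income Equilibria for Indivisible Perfect Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\^anzei, Hosseini, and Miltersen showed that a market with indivisible goods and \emph{perfect complements} has a \emph{competitive equilibrium from equal incomes}, with every budget spent in full, exactly when the buyers do not outnumber the items and no two buyers want the same single item and nothing else. We give a simpler proof of this theorem, including its polynomial time algorithm. The prices are read off a hitting set of the demands before anything is allocated, so the buyers need not be sorted or served in sequence. For markets that have an equilibrium, the same construction also yields their $1/n$-approximation of the best equilibrium welfare, where $n$ is the number of buyers.
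\end{abstract}

\section{Introduction}

A classical way to divide resources fairly is to give all participants the same amount of artificial money and let them shop at market clearing prices. The outcome is known as the \emph{competitive equilibrium from equal incomes} (CEEI)~\cite{Fol67,Var74}. For divisible goods its existence follows, under standard assumptions, from general equilibrium theory~\cite{AD54}. For indivisible goods it can fail to exist, already with two buyers and one item.

Several papers address this obstacle. Budish~\cite{B11} recovered existence by relaxing market clearing and the equality of budgets, while Bouveret and Lema\^{\i}tre~\cite{BL14} and Aziz~\cite{Aziz15} studied the exact notion for additive utilities. Br\^anzei, Hosseini, and Miltersen~\cite{BHM15} settled the existence question for \emph{perfect complements}, where each buyer needs all the items of a given demand set. Their main result~\cite[Theorem~4]{BHM15} says that there are only two obstructions: too few items, and two buyers with the same one-item demand set. Their proof sorts the buyers by the size of their demands and serves them greedily, with the leftovers going to the last buyer. It then prices the bundles and checks optimality in three cases, one of which splits further according to what was still available at the buyer's turn.

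We know of no other proof of the full characterization. Br\^anzei, Lv, and Mehta~\cite{BLM16} applied it to cake cutting, and obtained an analogue for goods with multiple copies when budgets need not be spent. Inamdar, Jain, and Pandey~\cite{IJP26} recently constructed envy-free allocations for buyers who each demand at least two goods, by fixing two goods from every demand set and coloring the resulting graph. Like the argument below, theirs works with representatives of the demand sets, but it produces no prices and may leave bundles empty.

In this paper we prove the characterization by setting the prices first. We cut the goods into $n$ lots of price one, in such a way that every affordable set lies inside a lot and no lot satisfies two buyers. Each of these properties takes one sentence to check, and together they let all the buyers shop at once without conflict. The shape of the outcome, with $n-1$ single items and one evenly priced remainder, is taken from~\cite[Algorithm~2]{BHM15}. The observation we add is that \emph{any} $n-1$ items meeting the demand sets of $n-1$ buyers will do. This removes the sorting, the greedy procedure, and the case analysis of its output. It also leaves enough freedom to derive the welfare guarantee~\cite[Theorem~6]{BHM15} without verifying the equilibrium conditions a second time.

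\section{Competitive Equilibrium from Equal Incomes}

We work in the model of~\cite{BHM15}. The buyers are $N = \{1, \ldots, n\}$, with $n \geq 1$, and the indivisible items are $M = \{1, \ldots, m\}$, with one unit of each. Buyer $i$ has a budget of $1$ and a utility $u_i(S)$ for every bundle $S \subseteq M$. An \emph{allocation} $\vec{x} = (\vec{x}_1, \ldots, \vec{x}_n)$ is a list of pairwise disjoint bundles. Given prices $\vec{p} \in \mathbb{R}_{\geq 0}^m$, we write $\vec{p}(S) = \sum_{j \in S} p_j$ and call $S$ \emph{affordable} if $\vec{p}(S) \leq 1$.

The pair $(\vec{x}, \vec{p})$ is a \emph{competitive equilibrium from equal incomes}, or simply an \emph{equilibrium}, if it meets three requirements:
\begin{itemize}
\item \textsc{Budgets}: $\vec{p}(\vec{x}_i) = 1$ for every buyer $i$.
\item \textsc{Clearing}: every unallocated item has price zero.
\item \textsc{Optimality}: $u_i(\vec{x}_i) \geq u_i(S)$ for every buyer $i$ and every affordable bundle $S$.
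\end{itemize}

\section{Perfect Complements}

A market with perfect complements is a tuple $\mathcal{M} = (N, M, \vec{v})$, where $\vec{v} = (v_{i,j})$ is a nonnegative $n \times m$ matrix that specifies Leontief utilities.

\begin{definition}[Demand Sets and Leontief Utilities~\cite{BHM15}]
The \emph{demand set} of buyer $i$ is $D_i = \{j \in M : v_{i,j} > 0\}$. With $w_i = \min_{j \in D_i} 1/v_{i,j}$, the buyer's utility is $u_i(S) = w_i$ if $D_i \subseteq S$, and $u_i(S) = 0$ otherwise.
\end{definition}

Demand sets are nonempty, as the formula for $w_i$ requires.\footnote{Theorem~\ref{thm:main} also holds if a buyer may have an empty demand set and be indifferent among all bundles. In the proof, pick no item for such a buyer and count it among the remaining buyers in the last step.} Since $w_i > 0$, the optimality requirement says precisely that
\begin{equation} \label{eq:opt}
\vec{p}(D_i) \leq 1 \quad \Longrightarrow \quad D_i \subseteq \vec{x}_i \qquad \mbox{for every } i \in N.
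\end{equation}

We can now state and prove the characterization. Algorithm~\ref{alg} summarizes the construction.

\begin{algorithm}[h!]
\caption{\textsc{Price-Then-Allocate}($\mathcal{M}$)}
\label{alg}
\begin{algorithmic}
\State \textbf{input}: a market $\mathcal{M}$ satisfying conditions (i) and (ii) of Theorem~\ref{thm:main}
\State \textbf{output}: an equilibrium of $\mathcal{M}$
\State $T \leftarrow$ any set of $n-1$ items that meets each of $D_1, \ldots, D_{n-1}$
\State Form the lots $\{j\}$, for $j \in T$, and $M \setminus T$; spread a price of $1$ evenly over each lot
\State Give each buyer whose demand set is affordable the lot containing that set
\State Give the other lots to the other buyers, one each
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Br\^anzei, Hosseini, and Miltersen] \label{thm:main}
A market $\mathcal{M} = (N, M, \vec{v})$ with indivisible items and Leontief utilities has a competitive equilibrium from equal incomes if and only if
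\begin{itemize}
\item[(i)] $m \geq n$, and
\item[(ii)] no singleton is the demand set of two different buyers.
\end{itemize}
In $O(mn)$ time one can decide whether an equilibrium exists and, if so, compute one.
\end{theorem}

\begin{proof}
$(\implies)$ The $n$ bundles of an equilibrium are disjoint and, having price $1$, nonempty. This gives (i). Every item $j$ is affordable, since it is free or belongs to a bundle of price $1$. By~\eqref{eq:opt}, every buyer with demand set $\{j\}$ therefore receives $j$, which gives (ii).

\medskip
$(\impliedby)$ Pick one item from each of $D_1, \ldots, D_{n-1}$, with repetitions allowed, and add arbitrary items to obtain a set $T$ of size exactly $n-1$. By (i) this is possible, and $R = M \setminus T$ is nonempty. Partition $M$ into $n$ \emph{lots}: the set $R$ and the singletons $\{j\}$ with $j \in T$. Put $p_j = 1$ for $j \in T$ and $p_j = 1/|R|$ for $j \in R$, so that each lot costs $1$. Then:
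\begin{itemize}
\item \emph{Every affordable set lies inside a lot}, because an item of $T$ together with any other item costs more than $1$.
\item \emph{No lot contains the demand sets of two buyers}: for a singleton this is (ii), and $R$ contains none of $D_1, \ldots, D_{n-1}$.
\end{itemize}
So we can give each buyer whose demand set is affordable the lot containing that set, and give the remaining lots to the remaining buyers, one each. Every buyer spends $1$, every item is sold, and~\eqref{eq:opt} holds. This is an equilibrium.

\medskip
Testing (i) and (ii), choosing $T$, and finding each buyer's lot take a constant number of passes over $\vec{v}$, so the running time is $O(mn)$.
\end{proof}

The next example shows why the buyers need not be sorted.

\begin{example}
Let $n = 4$ and $m = 6$, with $D_1 = \{1,2\}$, $D_2 = \{1,3,4\}$, $D_3 = \{1\}$, and $D_4 = \{5,6\}$. We may pick item $1$ from each of the first three demand sets and extend it to $T = \{1,2,3\}$. The prices are $(1, 1, 1, \frac13, \frac13, \frac13)$, at which the four demand sets cost $2$, $\frac73$, $1$, and $\frac23$. Buyer $3$ takes $\{1\}$, buyer $4$ takes $\{4,5,6\}$, and the lots $\{2\}$ and $\{3\}$ go to buyers $1$ and $2$ in either order.

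A greedy allocation must keep buyer $1$ from taking item $1$ ahead of buyer $3$, which is the purpose of the sorting in~\cite{BHM15}. Here, picking an item only fixes its price, so the picks can collide without harm.
\end{example}

We close with the \emph{social welfare} $\sum_{i \in N} u_i(\vec{x}_i)$. The following guarantee is proved in the appendix of~\cite{BHM15} through a second algorithm, whose output is checked in four further cases. We keep from that proof the notion of an eligible buyer and the plan of serving the most valuable one. The equilibrium itself now comes from a suitable choice of $T$.

\begin{theorem}[Br\^anzei, Hosseini, and Miltersen] \label{thm:welfare}
Suppose that a market with indivisible items and Leontief utilities has an equilibrium. Then one can compute, in polynomial time, an equilibrium whose social welfare is at least $1/n$ times that of any equilibrium.
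\end{theorem}

\begin{proof}
Call buyer $k$ \emph{eligible} if $|M \setminus D_k| \geq n-1$ and $D_i \not\subseteq D_k$ for all $i \neq k$. A buyer $k$ who receives its demand set in some equilibrium is eligible. Indeed, the other $n-1$ bundles are disjoint nonempty subsets of $M \setminus D_k$. Moreover, a demand set $D_i \subseteq D_k$ with $i \neq k$ would be affordable and yet held by buyer $k$, contrary to~\eqref{eq:opt}.

If nobody is eligible, then all equilibria have welfare zero and Theorem~\ref{thm:main} suffices. Otherwise, renumber the buyers so that buyer $n$ is eligible and has the largest $w_k$ among eligible buyers $k$. Every equilibrium then has welfare at most $n \cdot w_n$. By eligibility, $M \setminus D_n$ meets each of $D_1, \ldots, D_{n-1}$ and has at least $n-1$ items, so in the proof of Theorem~\ref{thm:main} we can choose $T$ inside $M \setminus D_n$. Then $D_n \subseteq R$ is affordable, buyer $n$ receives it, and the welfare is at least $w_n$. Eligibility is tested by comparing pairs of demand sets, which takes polynomial time.
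\end{proof}

\end{document}
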